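# When Old Data Can Validate a New Policy: Self-Renewing Trust Regions without a Lyapunov Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy update in a continuing task can destabilize the chain that supplies the next batch of data. The usual safeguard is a known Lyapunov function. We ask when an update can instead be validated by the population moments of its likelihood ratio under the old policy.

To each stable policy we attach a margin $m\in[0,1/2]$, which is positive exactly when some power of its kernel is hyperbounded. Suppose the ratio has a finite moment of order $\alpha>1/m$ and its inverse has one of order $\beta>0$. However large these moments are, the new policy is stable and mixes geometrically. Its own margin is positive and at least $m-1/\alpha-1/\beta$, so it can validate its successor.

The order cannot be lowered in general. Suppose the policy is the only source of noise and its chain is reversible, with nonnegative spectrum and infinite support. Then every trust region of order below $1/m$ contains a policy with no invariant probability. Without reversibility, a constant-free margin gives the exact threshold for guarantees that are uniform over parallel copies.

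For positive margin and costs with all moments, we also bound the error of the policy-improvement surrogate, and the suboptimality of a clipped mirror update within its policy class. Both bounds use on-policy quantities only.

## 1 Introduction

In an unbounded state space, a policy can agree with its predecessor on nearly all observed states and still be unstable. Anonymous (2027) asks which updates are *self-validating*, meaning that they preserve the regularity needed for the next update. Their answer is a graded certificate built from a known Lyapunov function and a known feature that bounds its drift.

Common policy optimizers have neither object. They limit the likelihood ratio between the new and old policies, averaged over the old policy's data (Schulman et al., 2015; 2017). We study when such a test can be self-validating. The test must imply stability of the new policy. It must also apply again to the new policy, whose invariant law is unknown.

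What decides the matter is the *order* of the trust region, that is, which moment of the ratio it bounds. A moment of order $\alpha$ lets the new policy spend relative entropy equal to a fraction $1/\alpha$ of the surprise of the transitions it visits. The dynamics convert this expenditure into further surprise, with gain at most $1/m$. When the loop gain $1/(m\alpha)$ is below one, the radius of the trust region affects only constants.

We make three contributions.

1. **A certificate that renews itself.** Above order $1/m$, updates have uniform moment bounds. With any negative moment of the ratio, they also mix geometrically and inherit a positive margin (Theorems 1 and 2).
2. **Exact thresholds.** When the policy is the only source of noise, the order $1/m$ is exact for reversible chains with nonnegative spectrum and infinite support. Its constant-free analogue is exact for parallel copies of any nondegenerate stable chain (Theorem 3).
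3. **Optimization from on-policy quantities.** For sufficiently high order and costs with all moments, we obtain a quadratic improvement bound. We also obtain near-optimality within a clipped policy class, with no assumed bound on distribution mismatch (Corollary 2 and Theorem 4).

## 2 Preliminaries and Problem Formulation

### 2.1 General MDP with Average Cost

The state space $\mathcal X$ and action space $\mathcal A$ are Polish. The transition kernel is $\mathsf P(\cdot\mid x,a)$ and the cost is $c(x,a)$. A stationary policy $\pi$ induces the state kernel $\mathsf P_\pi$.

**Assumption 1 (Stable current policy).** $\mathsf P_\pi$ is $\psi$-irreducible and aperiodic, and has an invariant probability $\mu$.

We call such a policy *stable*. Let $\mathbb P$ and $\mathsf E$ refer to its stationary trajectory $(X_0,A_0,X_1,\dots)$. Write $\|f\|_p=(\mathsf E|f|^p)^{1/p}$ for $p>0$, and $p^\dagger=p/(p-1)$ for $p>1$.

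The average cost is $J^\pi=\mathsf E\,c(X_0,A_0)$. The relative value $V^\pi$ solves the Poisson equation for the cost, and $Q^\pi=c-J^\pi+\mathsf PV^\pi$.

### 2.2 On-Policy Certificates

**Definition 1 (Margin).** Let $\Gamma(\pi)$ be the infimum of those $\gamma\ge1$ for which some $C_0<\infty$ satisfies
$$
\mathsf E\prod_{t=0}^n f_t(X_t)\le C_0^{\,n}\prod_{t=0}^n\|f_t\|_\gamma\qquad\text{for all }n\ge1\text{ and all }f_t\ge0. \tag{1}
$$
The margin is $m=m(\pi)=1/(1+\Gamma(\pi))$. Requiring $C_0=1$ defines $\Gamma^\circ$ and the constant-free margin $m^\circ\le m$.

Independent states have $\Gamma=1$. In general, $\Gamma$ measures how many consecutive visits to a rare set behave like a single visit.

**Proposition 1 (Positive margin is hyperboundedness).** *We have $m>0$ if and only if there are $l\ge1$, $p\in[1,2)$ and $C<\infty$ such that*
$$
\mathsf E[g(X_0)f(X_l)]\le C\|g\|_p\|f\|_p\qquad\text{for all }f,g\ge0. \tag{2}
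$$
*In that case $\Gamma\le lp/(2-p)$.*

**Definition 2 (Graded trust region).** Let $\alpha>1$ and $\beta>0$. A policy $\pi'$ belongs to $\mathcal T_\pi(\alpha,\beta,M)$ if $\pi'(\cdot\mid x)$ and $\pi(\cdot\mid x)$ are equivalent for every $x$, and $r=d\pi'/d\pi$ satisfies
$$
\|r\|_\alpha\le M,\qquad \|1/r\|_\beta\le M. \tag{3}
$$
The *grade* of the region is $m\alpha$.

Condition (3) bounds Rényi divergences under the old policy. It involves no geometry on $\mathcal X$.

## 3 Algorithm Design

Choose an envelope $b(x,a)>0$ with $\|e^b\|_\alpha<\infty$ and with $\int e^{b(x,a)}\pi(da\mid x)<\infty$ for every $x$. Let
$$
\Pi_b=\{\pi':e^{-b}\le d\pi'/d\pi\le e^b\}.
$$
Any constant $b$ is allowed. For Gaussian systems, $b$ may also grow quadratically with a small coefficient.

**Algorithm 1 (Clipped mirror improvement).** Fix $\eta>0$ and set $r_0=1$. For $t=0,\dots,T-1$:

1. Run $\pi_t=r_t\pi$ and fit any real-valued critic $\widehat Q_t$.
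2. Set $r_{t+1}(x,a)$ to $z_t(x)\,r_t(x,a)\,e^{-\eta\widehat Q_t(x,a)}$, clipped to $[e^{-b(x,a)},e^{b(x,a)}]$. Here $z_t(x)$ is the least positive number that makes $r_{t+1}\pi$ a probability.

The normalizer exists by continuity in $z_t(x)$. Every iterate is a stationary policy in $\Pi_b$.

## 4 Stability and Convergence Guarantees

Assumption 1 holds throughout. All proofs are in Appendices A–D.

### 4.1 The Certificate and System Stability

**Theorem 1 (Moments along an adaptive path).** *Let $1<s<m\alpha$. A learner starts from $X_0\sim\mu$. Given any history, it draws $A_t$ with density at most $\bar r_t(X_t,\cdot)$ relative to $\pi(\cdot\mid X_t)$, where the $\bar r_t$ are deterministic and $\|\bar r_t\|_\alpha\le M$. Then*
$$
\sup_{t\ge0}\Big\|\frac{d\,\mathrm{Law}(X_t)}{d\mu}\Big\|_s\le C .
$$
*The constant depends only on $\alpha$, $M$, $s$ and a pair $(\gamma,C_0)$ satisfying (1) with $s(1+\gamma)<\alpha$.*

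Thus any function $L\ge1$ with $\mu(L^k)<\infty$ keeps bounded moments of every order below $k(1-1/(m\alpha))$. The learner does not need to know $L$.

**Theorem 2 (Self-validation).** *Let $m\alpha>1$ and $\beta>0$. Every $\pi'\in\mathcal T_\pi(\alpha,\beta,M)$ is stable, with invariant law $\mu'=h\mu$. Fix $1<s<m\alpha$ and $0<v<m\beta$. The following hold with constants uniform over the trust region.*

1. *(Coverage.) $\|h\|_s\le C$ and $\|1/h\|_v\le C$.*
2. *(Mixing.) For each $p>1$ there are $l_0$, $C$ and $\lambda<1$ with the following property. If $X_0$ has $\mu$-density $g$, then under $\pi'$ the $\mu$-density $g_t$ of $X_t$ satisfies*
$$
\|g_t-h\|_s\le C\lambda^t\|g\|_p\qquad(t\ge l_0).
$$
3. *(Poisson equation.) For $1\le q<\infty$, the series $\hat f=\sum_{t\ge0}(\mathsf P_{\pi'}^tf-\mu'(f))$ satisfies $\|\hat f\|_q\le C\|f\|_{qs^\dagger}$.*
4. *(Renewal.) The margin of $\pi'$, computed under its own invariant law, is positive and satisfies*
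$$
m(\pi')\ \ge\ \frac{m-1/\alpha}{1+1/(m\beta)}\ \ge\ m-\frac1\alpha-\frac1\beta . \tag{4}
$$

**Corollary 1 (Repeated updates).** *Let $\pi_0$ be stable. Suppose $\pi_{t+1}\in\mathcal T_{\pi_t}(\alpha_t,\beta_t,M_t)$ with arbitrary finite $M_t$, and*
$$
\sum_t\Big(\frac1{\alpha_t}+\frac1{\beta_t}\Big)<m(\pi_0).
$$
*Then every $\pi_t$ is stable and has positive margin. If $m>0$, an update whose ratio and inverse ratio have all moments preserves the margin exactly.*

The last statement requires no knowledge of the value of $m$. When the reference policy changes at each step, the constants in Theorem 2 may depend on $t$.

### 4.2 Necessity of the Order

Call the dynamics *deterministic* if $X_{t+1}=F(X_t,A_t)$, so that the policy is the only source of noise. Every Markov chain arises in this way, by letting the action be the next state. This case therefore limits any guarantee that uses only the old state chain and the moments of the ratio.

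**Theorem 3 (Exact thresholds).**

*(a) Suppose the dynamics are deterministic, $\mathsf P_\pi$ is reversible and positive semidefinite on $L^2(\mu)$, and $\mu$ is not finitely supported. If $1<\alpha<1/m$, then for every $M>1$ the region $\mathcal T_\pi(\alpha,1/3,M)$ contains a policy with no invariant probability.*

*(b) Consider $N$ independent copies of any MDP, started from $\mu^{\otimes N}$. Apply a deterministic sequence of joint Markov policies whose ratios to $\pi^{\otimes N}$ satisfy $\|r_t\|_\alpha\le M$.*

- *If $\alpha>1/m^\circ$, the state densities are bounded in $L^s(\mu^{\otimes N})$ for each $1<s<m^\circ\alpha$, uniformly in $N$ and $t$.*
- *Suppose $1<\alpha<1/m^\circ$, the dynamics are deterministic, and $\mu$ is not a point mass. For every $M>1$ there is $c_0>0$ with the following property. For every $\varepsilon>0$ there are $N$, $T$, such a sequence, and a set $B$ with $\mu^{\otimes N}(B)\le\varepsilon$ and $\Pr(X_T\in B)\ge c_0$.*

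For the chains in (a), some finite order guarantees stability for every $\beta>0$ if and only if (2) holds. Since $m\le1/2$, every order below two fails for these chains. So does an average KL constraint in either direction, because $\mathsf E[r\log r]\le\alpha^\dagger\log\|r\|_\alpha$ and $\mathsf E\log(1/r)\le\log\|1/r\|_\beta$.

### 4.3 Algorithmic Guarantees

**Assumption 2 (Cost moments).** $\|c\|_q<\infty$ for every finite $q$.

**Corollary 2 (On-policy improvement bound).** *Under Assumption 2 and $m\alpha>2$, every $\pi'\in\mathcal T_\pi(\alpha,\beta,M)$ satisfies, with a common constant $C$,*
$$
\big|J^{\pi'}-J^\pi-\mathsf E[r\,(Q^\pi-V^\pi)]\big|\le C\|r-1\|_\alpha^2 .
$$

**Theorem 4 (Optimization from on-policy errors).** *Let Assumption 2 hold and let $m\alpha>6$. Whatever the critics are, all iterates of Algorithm 1 satisfy Theorem 2 with common constants. Let $\epsilon_t$ be the root mean square of $\widehat Q_t-Q^{\pi_t}$ under the stationary state–action law of $\pi_t$. For $\eta=T^{-1/2}$,*
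$$
\frac1T\sum_{t<T}J^{\pi_t}-\inf_{\pi^*\in\Pi_b}J^{\pi^*}\le C\Big(\frac1{\sqrt T}+\frac1T\sum_{t<T}\epsilon_t\Big).
$$
*The constant depends only on the MDP, $\pi$ and $b$.*

When data collection starts from $\mu$, Theorem 1 with $\bar r_t=e^b$ also controls the data trajectory.

## 5 Examples

The examples are analytic and involve no experiments.

### 5.1 Linear Systems

**Proposition 2.** *Let $X_{t+1}=AX_t+w_t$, where $A$ is stable, the $w_t\sim\mathcal N(0,W)$ are independent, and the stationary covariance $\Sigma$ is nonsingular. Then*
$$
\Gamma=\Gamma^\circ=\sup_\omega\big\|\Sigma^{-1/2}(e^{i\omega}I-A)^{-1}W^{1/2}\big\|^2 .
$$

Thus $\Gamma$ is a squared $H_\infty$ norm. For a scalar system with coefficient $\rho$, the margin is $(1-|\rho|)/2$.

The margin depends only on the state kernel, so Corollary 1 applies to ratios of state kernels. Suppose $W\succ0$, and add a measurable, locally bounded drift $u(x)=o(|x|)$. The resulting ratio $R$ satisfies
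$$
\mathsf E[R^q\mid X_0=x]=\exp\big(q(q-1)\,u(x)^\top W^{-1}u(x)/2\big).
$$
This is integrable for every real $q$, so the nonlinear system has the same margin.

### 5.2 Switched LTI Systems

Anonymous (2027) studies $X_{t+1}=f_{A_t}X_t+w_t$ with Gaussian noise and nine positive modes, the smallest being $0.2$. Their policies have energy $\eta f_a^4x^4$ with $\eta>0$, plus a term of size $O(1+x^2)$.

Compare such a policy with the chain that always uses the mode $0.2$. Every other mode has probability at most $e^{C(1+x^2)-c_1x^4}$, and its kernel ratio has conditional $q$th moment $e^{C_qx^2}$. The mode $0.2$ has probability bounded below. Hence the ratio and its inverse have all moments.

Every one of these policies therefore has margin exactly $0.4$. Any further update of order above $2.5$, with some negative moment, is certified without reference to the quartic Lyapunov function.

### 5.3 Queueing Systems

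An irreducible chain on an infinite countable space, with holding probabilities bounded below, has margin zero. To see this, take every $f_t$ in (1) to be the indicator of one rare state.

The obstruction can be real even with process noise. Suppose $\pi$ and a transient policy are irreducible on a countable space, with finitely many actions whose probabilities are bounded below. Switching to the transient policy outside a large finite set preserves transience. Yet every finite moment of the ratio and its inverse tends to one as the set grows. Such systems need additional information, for example a Lyapunov certificate.

## 6 Related Work

**Trust-region analysis** begins with Kakade & Langford (2002). Schulman et al. (2015) prove improvement with a maximal KL penalty and use its average in practice. Achiam et al. (2017) and Zhang & Ross (2021) obtain averaged bounds using uniform advantage bounds, together with discounting or mixing constants. Metelli et al. (2018) use Rényi divergence to control importance sampling. The mirror-descent calculation in Theorem 4 is standard (Even-Dar et al., 2009; Agarwal et al., 2021). Here Theorem 2 supplies the coverage and mixing bounds that it needs.

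In **unbounded-state RL**, Dai & Gluzman (2022), Murthy et al. (2024) and Anonymous (2027) use Lyapunov drift conditions. Osinenko et al. (2024) constrain the critic to act as a Lyapunov function. We take the self-validation question and the idea of grading a certificate from Anonymous (2027).

**Hypercontractivity** provides the closest mathematical results. Inequalities such as (1) go back to Guerra et al. (1975) and Chiyonobu & Kusuoka (1988). Hino (2000) and Wu (2000) obtain invariant densities for operators that improve integrability, and Miclo (2015) derives spectral gaps from hyperboundedness. Wang (2017) constructs invariant laws for diffusions with exponentially integrable drift perturbations under a log-Sobolev inequality. Our existence statement is a discrete-time relative of that result. Holley & Stroock (1987) transfer a log-Sobolev inequality when the change of invariant density is given, whereas in (4) only the change of dynamics is given. To our knowledge, the renewal law (4) and the thresholds in Theorem 3 are new.

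## 7 Conclusion

For hyperbounded closed loops, a trust region of sufficiently high order certifies both the next policy and that policy's ability to certify another. In the deterministic settings of Theorem 3, the required order is exact.

Process noise may lower the threshold for a particular MDP. We do not treat the boundary order $\alpha=1/m$, or the estimation of the margin and moments from finite data.

## A Entropy Tools

Write $H(\nu\mid\xi)$ for relative entropy. The Donsker–Varadhan inequality is
$$
\textstyle\int\varphi\,d\nu\le H(\nu\mid\xi)+\log\int e^\varphi d\xi . \tag{5}
$$
The supremum of $\int\varphi\,d\nu-\log\int e^\varphi d\xi$ over bounded $\varphi$ equals $H(\nu\mid\xi)$. Constants may change from line to line.

### A.1 Two Lemmas

The first lemma is the duality of Carlen & Cordero-Erausquin (2009).

**Lemma 1.** *Let $\mathbb S$ be a probability, let $Y_i$ be finitely many random elements, let $\xi_i$ be probabilities, and let $p_i>0$. Write $\nu_i$ for the law of $Y_i$ under $\nu$. The following are equivalent:*

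- *$\mathsf E_{\mathbb S}\prod_if_i(Y_i)\le e^D\prod_i\|f_i\|_{L^{p_i}(\xi_i)}$ for all $f_i\ge0$;*
- *$\sum_iH(\nu_i\mid\xi_i)/p_i\le H(\nu\mid\mathbb S)+D$ for all probabilities $\nu$.*

*If $\mathbb S\ll\mathbb P$, it suffices to check the second statement for $\nu$ with bounded $\mathbb P$-density.*

*Proof.* By approximation, take the $f_i$ bounded above and away from zero. Given the first statement, apply (5) to $\sum_i\log f_i(Y_i)$ and optimize over each $f_i$.

Given the second, let $E_L=\{d\mathbb S/d\mathbb P\le L\}$, with $\mathbb P=\mathbb S$ in the general case. Choose $\nu$ proportional to $\mathbb I_{E_L}\prod_if_i(Y_i)\,\mathbb S$. Then
$$
\log\mathsf E_{\mathbb S}\Big[\prod_if_i(Y_i);E_L\Big]=\sum_i\nu_i(\log f_i)-H(\nu\mid\mathbb S)\le D+\sum_i\log\|f_i\|_{L^{p_i}(\xi_i)},
$$
where the inequality uses (5) for each $p_i\log f_i$. Let $L\to\infty$. □

For a trajectory law $\nu$, let $H_t$ be the relative entropy of its $X_t$-marginal with respect to $\mu$. Let $k_t$ be the expected conditional relative entropy of $(A_t,X_{t+1})$ given the past, with respect to the transition under $\pi$. Put $K_{j,n}=\sum_{j\le t<n}k_t$. We use the same notation for laws of state paths.

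The chain rule gives $H(\nu\mid\mathbb P)=H_0+K_{0,n}$. By convexity, the marginal on a window $[j,n]$ has relative entropy at most $H_j+K_{j,n}$. Hence (1) and Lemma 1 imply
$$
\sum_{t=j}^nH_t\le\gamma(H_j+K_{j,n})+C(n-j),\qquad H_n\le H_j+K_{j,n}. \tag{6}
$$

**Lemma 2 (Forgetting).** *Suppose finite nonnegative numbers $H_t$ and $k_t$ satisfy, on every window,*
$$
\sum_{t=j}^nH_t\le C(H_j+K_{j,n}+n-j),\qquad H_n\le GK_{j,n}+C(H_j+n-j).
$$
*Then for $\varepsilon>0$ and $l\ge C^2/\varepsilon$,*
$$
H_n\le\varepsilon H_{n-l}+(G+\varepsilon)K_{n-l,n}+C^2+Cl .
$$

*Proof.* By the first inequality, some $j\in[n-l,n)$ has $H_j\le C(H_{n-l}+K_{n-l,n}+l)/l$. Use this $j$ in the second inequality. □

### A.2 Proof of Proposition 1

Suppose $m>0$. Apply Lemma 2 to (6) with $G=1$. For large $l$ it gives $H_0+H_l\le(1+\varepsilon)H(\nu\mid\mathbb P)+C_l$. By Lemma 1,
$$
\mathsf E[g(X_0)f(X_l)]\le C_l\|g\|_{1+\varepsilon}\|f\|_{1+\varepsilon}. \tag{7}
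$$

Conversely, suppose (2) holds with $l=1$. For $\nu$ with bounded density, Lemma 1 gives $H_t+H_{t+1}\le p(H_t+k_t)+C$. Summing over $t<n$ yields
$$
(2-p)\sum_{t=0}^nH_t\le H_0+(1-p)H_n+pK_{0,n}+Cn\le pH(\nu\mid\mathbb P)+Cn .
$$
Thus $\Gamma\le p/(2-p)$. For general $l$, separate the $l$ residue classes of times by Hölder's inequality, and apply this bound to each class. □

### A.3 Proof of Proposition 2

Let $S_n$ be the covariance of $(\Sigma^{-1/2}X_t)_{t\le n}$. Its diagonal blocks are identities. The Gaussian Hölder inequality of Chen et al. (2015, Theorem 1) states that $S_n\preceq\gamma I$ implies (1) with $C_0=1$.

Conversely, insert exponentials of linear functions in (1) and scale their coefficients to infinity. This gives $S_n\preceq\gamma I$, whatever $C_0$ is. Finally, $\sup_n\|S_n\|$ is the norm of a block Toeplitz operator. That norm is the supremum of the norm of the spectral density, which is the stated expression. □

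## B Proofs of the Certificate Results

### B.1 Proof of Theorem 1

Choose $(\gamma,C_0)$ as in the statement. Set $\theta=(1+\gamma)/\alpha$ and $G=1/(1-\theta)$, so that $G<s^\dagger$.

Let $\mathbb P'$ be the learner's trajectory law, with internal randomness integrated out. Its conditional action ratios satisfy $r_t\le\bar r_t$. Take $\nu$ with bounded $\mathbb P$-density and $H(\nu\mid\mathbb P')<\infty$. Define $k'_t$ and $K'_{j,n}$ relative to the learner's transitions. By (5),
$$
k_t=k'_t+\mathsf E_\nu\log r_t\le k'_t+\frac{H_t+k_t}{\alpha}+\log M .
$$
Summing and using (6) gives $K_{j,n}\le K'_{j,n}+\theta(H_j+K_{j,n})+C(n-j)$. Therefore
$$
H_j+K_{j,n}\le G(H_j+K'_{j,n})+C(n-j).
$$
Substituting this into (6) gives
$$
\sum_{t=j}^nH_t\le\gamma G(H_j+K'_{j,n})+C(n-j),\qquad H_n\le G(H_j+K'_{j,n})+C(n-j). \tag{8}
$$

Fix $0<\varepsilon\le\min\{1/2,\,s^\dagger-G\}$. For all large $l$, Lemma 2 gives
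$$
H_n\le\varepsilon H_{n-l}+(G+\varepsilon)K'_{n-l,n}+C_l. \tag{9}
$$
Iterate (9) backward, and use (8) on the remaining initial window of length less than $l$. The result is $H_n\le(G+\varepsilon)H(\nu\mid\mathbb P')+C$, with $C$ independent of $n$. By Lemma 1, $\mathsf E_{\mathbb P'}f(X_n)\le C\|f\|_{s^\dagger}$ for all $f\ge0$. Duality of $L^s$ and $L^{s^\dagger}$ proves the theorem. The argument used only the invariance of $\mu$ from Assumption 1. □

### B.2 Proof of Theorem 2

Choose $\gamma>\Gamma$ with $s(1+\gamma)<\alpha$ and $v(1+\gamma)<\beta$. Let $W_n=\prod_{t<n}r(X_t,A_t)$. The operator $\mathsf T$ that evolves $\mu$-densities under $\pi'$ is an $L^1$ contraction and satisfies
$$
\mathsf T^ng(X_n)=\mathsf E[g(X_0)W_n\mid X_n].
$$
Write $h_t=\mathsf T^t1$. Theorem 1 gives $\sup_t\|h_t\|_s\le C$.

**Step 1: Smoothing.** Taking $n=l$ in (9) gives $GH_0+H_l\le(G+\varepsilon)H(\nu\mid\mathbb P')+C_l$. By Lemma 1, for every $p>1$ there is $l_0$ such that
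$$
\|\mathsf T^lg\|_s\le C_l\|g\|_p\qquad(l\ge l_0). \tag{10}
$$

**Step 2: Overlap.** We claim that for all $L\ge1$ and $\delta\in(0,1)$ there are $k$ and $\zeta>0$ such that every probability density $g$ satisfies
$$
\|g\|_s\le L\quad\Longrightarrow\quad\mu(\mathsf T^kg<\zeta)\le\delta. \tag{11}
$$
The set $A=\{g\ge1/2\}$ has mass at least $a_0=(2L)^{-s^\dagger}$. Under Assumption 1, $\mathsf P_\pi^k(x,\cdot)\to\mu$ in total variation for $\mu$-almost every $x$ (Meyn & Tweedie, 2012, Chapter 13). Hence there is $k$, independent of $A$, such that
$$
\mathbb P(X_0\in A,\ X_k\in B)\ge a_0\delta/2\qquad\text{whenever }\mu(B)>\delta.
$$
Also $\mathbb P(W_k<w)\le kM^\beta w^{\beta/k}$, which is at most $a_0\delta/4$ for small $w$. For these sets $B$ it follows that $\int_B\mathsf T^kg\,d\mu\ge wa_0\delta/8$. Taking $\zeta=wa_0\delta/8$ and $B=\{\mathsf T^kg<\zeta\}$ proves (11).

**Step 3: Mixing.** We follow the two-norm argument of Hairer & Mattingly (2011). It suffices to treat $p<s$. Interpolating in (10) and iterating gives $C_1\ge1$ such that, for every positive multiple $n$ of $l_0$,
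$$
\|\mathsf T^ng\|_s\le\tfrac12\|g\|_s+C_1\|g\|_1. \tag{12}
$$
Take $k$ and $\zeta$ from (11) with $L=8C_1$ and $\delta=1/3$, and fix such a multiple $n\ge k$. Let $\mu(g)=0$.

- If $\|g\|_s\le4C_1\|g\|_1$, apply (11) to the normalized positive and negative parts of $g$. Their images are both at least $\zeta$ on a set of mass at least $1/3$. Thus $\|\mathsf T^ng\|_1\le(1-\zeta/3)\|g\|_1$.
- Otherwise, (12) gives $\|\mathsf T^ng\|_s\le\frac34\|g\|_s$.

In both cases $\mathsf T^n$ contracts the norm $\|g\|_1+\frac{\zeta}{6C_1}\|g\|_s$ by a fixed factor below one.

Hence $\mathsf T^n$ has a unique fixed probability density $h\in L^s$, and $\|h\|_s\le2C_1$. By (10), $\mathsf Th=\mathsf T^{n+1}h$ is another such density, so $\mathsf Th=h$. Equivalence of the one-step kernels preserves irreducibility and aperiodicity. Thus $\pi'$ is stable.

Write $t=i+jn$ with $l_0\le i<l_0+n$, and use (10) for the first $i$ steps. This proves part 2. Its dual form is
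$$
\|\mathsf P_{\pi'}^tf-\mu'(f)\|_{p^\dagger}\le C\lambda^t\|f\|_{s^\dagger}\qquad(t\ge l_0). \tag{13}
$$
For $t<l_0$ we have $\|\mathsf P_{\pi'}^tf\|_q^q\le\mu(h_t|f|^q)\le C\|f\|_{qs^\dagger}^q$. Choosing $p^\dagger\ge q$ in (13) proves part 3.

**Step 4: Negative moments.** Put $\kappa=\beta/(1+\gamma)>v$. For $\nu$ with bounded density, (5) and (6) give
$$
-\mathsf E_\nu\log W_n\le\frac1\beta\sum_{t<n}(H_t+k_t)+n\log M\le\frac1\kappa H(\nu\mid\mathbb P)+Cn .
$$
Choose $\nu$ proportional to $W_n^{-\kappa}\mathbb I\{W_n\ge1/L\}\,\mathbb P$ and let $L\to\infty$. This gives $\|1/W_n\|_\kappa\le e^{Cn}$.

Set $\phi_t=h_t^{-\kappa/3}$. Jensen's inequality gives $\|\phi_t\|_3\le e^{Ct}$ and
$$
\phi_{t+l}(X_l)\le\mathsf E\big[\phi_t(X_0)W_l^{-\kappa/3}\mid X_l\big].
$$
Choose $\varepsilon$ so that $u=\frac32(1+\varepsilon)<2$ and $\kappa u^\dagger/3\ge v$, and take $l$ from (7). For $f\ge0$, Hölder's inequality and (7) give
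$$
\mu(f\phi_{t+l})\le\|W_l^{-\kappa/3}\|_3\,\|\phi_t(X_0)f(X_l)\|_{3/2}\le C_2\|\phi_t\|_u\|f\|_u .
$$
Consequently, for every $L$,
$$
\|\phi_{t+l}\|_{u^\dagger}\le C_2L+C_2\,\mu(\phi_t>L)^{1/u-1/u^\dagger}\|\phi_t\|_{u^\dagger}.
$$
Apply (11) to $h_{t-k}$. It provides $L$ and $k$ for which the last coefficient is at most $1/2$ whenever $t\ge k$. Hence $\sup_t\|\phi_t\|_{u^\dagger}\le C$. Since $h_t\to h$ in $L^1$, Fatou's lemma gives $\|1/h\|_v\le C$. This completes part 1.

**Step 5: Renewal.** Part 1 and Hölder's inequality give, for $f\ge0$,
$$
\mu'(f)\le C\|f\|_{L^{s^\dagger}(\mu)},\qquad\mu(f)\le C\|f\|_{L^{1+1/v}(\mu')}.
$$
Let $H'_t$ denote marginal relative entropy with respect to $\mu'$. Lemma 1 turns these bounds into
$$
H_t\le s^\dagger H'_t+C,\qquad H'_t\le(1+1/v)H_t+C .
$$
By Lemma 1, the first inequality of (8) with $j=0$ extends to every law of state paths, with $K'$ now defined relative to $\mathsf P_{\pi'}$. Applying it to window marginals gives
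$$
\sum_{t=j}^nH'_t\le\gamma_1K'_{j,n}+C(H'_j+n-j),\qquad\gamma_1=\gamma G(1+1/v). \tag{14}
$$

It remains to remove the large coefficient of $H'_j$. Let $\mathbb S$ be the two-sided stationary state law under $\pi'$. Take $\nu$ on $[0,n]$ with $\mathcal H=H(\nu\mid\mathbb S)<\infty$. Extend $\nu$ to $[-l,n]$ by keeping the same density with respect to $\mathbb S$. Its relative entropy remains $\mathcal H$.

By the Markov property, the density of its marginal on $[-l,0]$ depends only on $X_0$. Thus $H'_{-l}+K'_{-l,0}=H'_0$. Stationarity gives $H'_n\le H'_j+K'_{j,n}$ on every window, so Lemma 2 applies with $G=1$. For large $l$,
$$
H'_0\le\varepsilon H'_{-l}+(1+\varepsilon)(H'_0-H'_{-l})+C_l .
$$
Rearranging gives $H'_{-l}\le\varepsilon H'_0+C_l\le\varepsilon\mathcal H+C_l$. Now (14) on $[-l,n]$ yields
$$
\sum_{t=0}^nH'_t\le(\gamma_1+C\varepsilon)\mathcal H+C_\varepsilon n ,
$$
where $C$ does not depend on $\varepsilon$. By Lemma 1, $\Gamma(\pi')\le\gamma_1$. Letting $\gamma\downarrow\Gamma$ and $v\uparrow m\beta$ gives
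$$
\Gamma(\pi')\le\Gamma\cdot\frac{1+1/(m\beta)}{1-1/(m\alpha)} .
$$
The fraction is at least one, so the same inequality holds with $1+\Gamma(\pi')$ and $1+\Gamma$. Taking reciprocals proves (4). □

### B.3 Proof of Corollary 1

The first claim follows from (4) by induction. If $r$ and $1/r$ have all moments, letting $\alpha,\beta\to\infty$ gives $m(\pi')\ge m(\pi)$. In this case $h$ has all moments, so $r$ and $1/r$ also have all moments under $\pi'$. Exchanging the two policies gives equality. □

## C Proof of Theorem 3

With deterministic dynamics, a ratio $R(x,y)$ of state kernels is realized by the policy ratio $r(x,a)=R(x,F(x,a))$, which has the same moments. We therefore construct state kernels.

### C.1 Reversible Chains

Let $\Lambda$ be the law of $(X_0,X_1)$. Increasing $\alpha$ if necessary, assume $\alpha>5/3$. Choose a finite $\alpha_1\in(\alpha,1/m)$, with $\alpha_1<2$ if $\alpha<2$. Put $\varepsilon=1/(\alpha_1-1)<3/2$.

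**Finding traps.** We claim that there are sets $A$ of arbitrarily small positive mass with $\Lambda(A\times A)>\mu(A)^{1+\varepsilon}$.

If $\alpha<2$, then $\varepsilon>1$. The claim follows because positive semidefiniteness gives $\Lambda(A\times A)\ge\mu(A)^2$ and $\mu$ is not finitely supported.

If $\alpha\ge2$ and the claim fails, then $\Lambda(A\times A)\le C\mu(A)^{1+\varepsilon}$ for all $A$. The Cauchy–Schwarz inequality for the semidefinite form gives
$$
\Lambda(A\times B)\le C(\mu(A)\mu(B))^{(1+\varepsilon)/2}.
$$
Integrating over level sets and using Markov's inequality gives (2) with $l=1$, for every $p\in(2/(1+\varepsilon),2)$. Proposition 1 then implies $\Gamma\le1/\varepsilon=\alpha_1-1$, a contradiction.

**Extracting cores.** Choose such sets $A_j$, with masses $u_j$, and put $\kappa_j=u_j^\varepsilon/4$. Repeatedly remove all points whose probability of moving into the current set is below $\kappa_j$. By symmetry of $\Lambda$, removing mass $d$ loses at most $2\kappa_jd$ of pair mass. The decreasing limit $B_j$ therefore satisfies
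$$
\mathsf P_\pi(x,B_j)\ge\kappa_j\quad(x\in B_j),\qquad q_j:=\Lambda(B_j\times B_j)\ge u_j^{1+\varepsilon}/2 .
$$

**The update.** Take the $u_j$ summable and define
$$
w(x,y)=1+\sum_jq_j^{-1}\mathbb I_{B_j}(x)\mathbb I_{B_j}(y),\qquad \bar w(x)=\int w(x,y)\,\mathsf P_\pi(x,dy),\qquad R=w/\bar w .
$$
On the null set of points lying in infinitely many $B_j$, set $R=1$.

The new transition from $x$ is a mixture of the old transition and its conditionings on those $B_j$ that contain $x$. Convexity and the bound $1/R\le\bar w$ give
$$
\mathsf E R^\alpha\le1+\sum_ju_j\kappa_j^{1-\alpha},\qquad\mathsf E R^{-1/3}\le1+\sum_ju_jq_j^{-1/3}.
$$
Each summand is bounded by a constant times a fixed positive power of $u_j$. Choosing the $u_j$ small enough places the update in $\mathcal T_\pi(\alpha,1/3,M)$.

The new chain is irreducible. Since $w\Lambda$ is symmetric, $\bar w\mu$ is an invariant $\sigma$-finite measure, and its total mass is infinite. An irreducible chain with an invariant probability is recurrent, and its $\sigma$-finite invariant measure is unique up to scale (Meyn & Tweedie, 2012, Chapter 10). Hence the new chain has no invariant probability. □

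### C.2 Parallel Copies

Inequality (1) with $C_0=1$ passes to independent products, by integrating one copy at a time. The first claim of (b) therefore follows from Theorem 1.

For the second claim, put $\lambda=\alpha-1<\Gamma^\circ$.

**A profitable excursion.** There are functions $f_t$ with $\|f_t\|_\lambda=1$ and $\mathsf E\prod_{t=0}^nf_t(X_t)>1$. For $\lambda\ge1$ this is the definition of $\Gamma^\circ$. For $\lambda<1$, a single nonconstant function suffices. By approximation, take the $f_t$ bounded above and away from zero.

Append a factor $f_n=1$, and prepend many factors equal to one. Let $\Psi(x)=\mathsf E[\prod_tf_t(X_t)\mid X_0=x]$. By Assumption 1, enough initial factors ensure $\mu(\log\Psi)>0$.

Let $\nu$ have density $\prod_tf_t(X_t)/\Psi(X_0)$. This is a time-inhomogeneous Markov law started from $\mu$. Its marginal densities $g_i$ and its transition ratios $R_i$ from time $i$ are bounded above and away from zero. Put
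$$
K=H(\nu\mid\mathbb P)=\sum_{i<n}\mathsf E_\nu\log R_i,\qquad S=\sum_{i<n}\mathsf E_\nu\log g_i .
$$
Inequality (5) gives $K\le S/\lambda-\mu(\log\Psi)$. Choose $\delta>0$ with $\lambda(K+\delta)<S-\delta$.

**Staggering the excursions.** For $j=1-n,\dots,T$, use a batch of $J+j$ copies, where $J$ is large. At time $t$ this batch has age $t-j$. Call it active if its age lies in $\{0,\dots,n-1\}$.

Let $G_t$ be the product of $g_{\rm age}$ over the active copies, and let $\widetilde R_t$ be the product of their ratios $R_{\rm age}$. Consider the ideal law with density $G_0\prod_{t<T}\widetilde R_t$. Under it the copies are independent, and each active copy follows $\nu$. Define
$$
B_t=\{G_t\ge e^{(J+t)(S-\delta)}\},\qquad L_t=e^{(J+t)(K+\delta)}.
$$
Under the ideal law, $\log G_t$ and $\log\widetilde R_t$ are sums of $O(J+t)$ independent bounded variables. Their means are $(J+t)S+O(1)$ and $(J+t)K+O(1)$. By Hoeffding's inequality and a union bound, for large $J$ the event
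$$
E=\{X_t\in B_t\text{ for }t\le T,\ \ \widetilde R_t\le L_t\text{ for }t<T\}
$$
has ideal probability at least $1/2$, uniformly in $T$. Markov's inequality gives $\mu^{\otimes N}(B_t)\le e^{-(J+t)(S-\delta)}$.

**The updates.** Outside $B_t$, use ratio one. On $B_t$, use $\min\{\widetilde R_t,L_t\}+z_t(x)$, where $z_t(x)\in[0,1]$ restores total mass one. The $\alpha$th moment of this ratio is at most
$$
1+e^{-(J+t)(S-\delta)}(L_t+1)^\lambda .
$$
For large $J$ this is at most $M^\alpha$ for all $t$. Fix such a $J$.

On $E$, each actual ratio is at least $\widetilde R_t$. The actual process, started from $\mu^{\otimes N}$, therefore satisfies
$$
\Pr(X_T\in B_T)\ge\frac1{2\sup G_0}=:c_0 .
$$
This constant does not depend on $T$, while $\mu^{\otimes N}(B_T)\to0$ as $T\to\infty$. □

## D Proofs of the Algorithmic Guarantees

For $\pi'$ in a trust region of grade above one, Jensen's and Hölder's inequalities bound every $\mu$-moment of $\int c\,d\pi'$. Theorem 2(3) then bounds every $\mu$-moment of $V^{\pi'}$. It follows that every moment of $Q^{\pi'}$ under $\mathbb P$ is bounded, uniformly over the region. The performance-difference identity therefore holds for any two policies in the region:
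$$
J^{\pi_1}-J^{\pi_2}=\int\mu_{\pi_2}(dx)\int Q^{\pi_1}(x,a)\,(\pi_1-\pi_2)(da\mid x). \tag{15}
$$

### D.1 Proof of Corollary 2

Since $m\le1/2$, we have $\alpha>4$. Put
$$
f(x)=\int(r-1)(Q^\pi-V^\pi)\,\pi(da\mid x).
$$
Hölder's inequality gives $\|f\|_4\le C\|r-1\|_\alpha$. By (15), the expression to be bounded is $\mu'(f)-\mu(f)$.

Apply (13) to $\pi$ itself, for which every order is allowed, and recall that $\mathsf P_\pi$ is a contraction on $L^4(\mu)$. This gives a solution of $\hat f-\mathsf P_\pi\hat f=f-\mu(f)$ with $\|\hat f\|_4\le C\|f\|_4$. Invariance of $\mu'$ gives
$$
|\mu'(f)-\mu(f)|=\big|\mathsf E[h(X_0)(r-1)\hat f(X_1)]\big|\le\|h\|_2\|r-1\|_4\|\hat f\|_4\le C\|r-1\|_\alpha^2 .
$$
□

### D.2 Proof of Theorem 4

The class $\Pi_b$ lies in $\mathcal T_\pi(\alpha,\alpha,\|e^b\|_\alpha)$, which proves the first claim. In particular, its invariant densities and their inverses are uniformly bounded in $L^6$.

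Fix $\pi^*=r^*\pi\in\Pi_b$, with invariant density $h^*$. Let $h_t$ now denote the invariant density of $\pi_t$. Write $Q_t=Q^{\pi_t}$ and $e_t=\widehat Q_t-Q_t$. We may assume that every $\epsilon_t$ is finite.

The clipping rule implies, pointwise,
$$
\Big(\log\frac{r_{t+1}}{z_tr_t}+\eta\widehat Q_t\Big)(r^*-r_{t+1})\ge0 .
$$
Let $D_t(x)=H(\pi^*(\cdot\mid x)\mid\pi_t(\cdot\mid x))$. Integrating over actions gives
$$
\eta\int\widehat Q_t(r_{t+1}-r^*)\,d\pi\le D_t-D_{t+1}-H(\pi_{t+1}\mid\pi_t).
$$
The function $y\log y$ has second derivative at least $e^{-b}$ on $(0,e^b]$. Hence $H(\pi_{t+1}\mid\pi_t)\ge\frac12\int(r_{t+1}-r_t)^2e^{-b}\,d\pi$. Young's inequality and the bound $|r_{t+1}-r^*|\le e^b$ now yield
$$
\int Q_t(r_t-r^*)\,d\pi\le\frac{D_t-D_{t+1}}{\eta}+\frac\eta2\int Q_t^2e^b\,d\pi+\int|e_t|e^b\,d\pi .
$$

Integrate this against $h^*\mu$. By (15), the left side becomes $J^{\pi_t}-J^{\pi^*}$. Hölder's inequality bounds $\mu(h^*D_0)$ and $\mathsf E[h^*e^bQ_t^2]$ uniformly. For the error term, the Cauchy–Schwarz and Hölder inequalities give
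$$
\mathsf E[h^*e^b|e_t|]\le\epsilon_t\Big(\mathsf E\frac{(h^*)^2e^{2b}}{h_tr_t}\Big)^{1/2}\le\epsilon_t\big(\|h^*\|_6^2\,\|1/h_t\|_6\,\|e^b\|_6^3\big)^{1/2}\le C\epsilon_t .
$$
Sum over $t<T$, take $\eta=T^{-1/2}$, and take the infimum over $\pi^*$. □
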